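# Dephasing-induced gradient budgets in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Pauli noise flattens the landscape of a deep variational circuit exponentially, provided that it damps all three Pauli operators. Dephasing does not, and under dephasing a derivative can stay of order one at any depth. We ask how many layers can have such a derivative at the same time. For $n$ qubits and any fixed dephasing strength the answer is $\Theta(n/\log n)$. The upper bound holds at every point of the landscape, at every depth, and for arbitrary gates. It follows from a dimension-free inequality: if the squared derivatives, one per layer, sum to $\mathcal G$, then the circuit produces entropy $\Omega(\mathcal G\log\mathcal G)$ for large $\mathcal G$. An ansatz with gates of bounded size attains the bound. For circuits of native gates with dephasing rate $r$, we also show that the squared norm of the full gradient is $O(n/r)$, which is optimal for weak noise. Finally, we prove that $n$ dephasing qubits without reset can store one qubit for $\Theta(n/\log n)$ steps, closing a gap left by Ben-Or, Gottesman and Hassidim.

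## I. Introduction

Training a Variational Quantum Algorithm (VQA) requires a cost function that responds measurably to its parameters [1]. Wang *et al.* [2] showed that noise can remove this response everywhere in the landscape. Suppose that each of the $L$ layers of an $n$-qubit ansatz is accompanied by local noise that multiplies $X,Y,Z$ by $q_X,q_Y,q_Z$, and let $q=\max_\sigma|q_\sigma|<1$. Then every partial derivative is at most $\mathrm{poly}(n)\,q^{cL}$, for a constant $c>0$. They call this a Noise-Induced Barren Plateau (NIBP).

The parameter $q$ sees only the best-protected axis of a qubit. It is close to one for strongly biased noise, and it equals one for pure dephasing, however strong. No exponential bound can hold in that case. One can rotate a qubit in the first layer and keep the outcome as a classical bit for as long as one likes. Later work treats other noise models, either through a contraction of the state [3, 4] or by averaging over random gates [5–7]. Neither approach gives a depth-independent bound on an arbitrary dephased circuit at an arbitrary point.

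The example above makes one layer trainable. A deep ansatz is useful only if many of its layers can be trained, which raises the question: *how many layers of a dephased circuit can be trainable simultaneously?*

In this work we show that the answer is $\Theta(n/\log n)$. Our main result (Theorem 1) bounds the sum over layers of the squared derivatives by $O(\Sigma/\log\Sigma)$, where $\Sigma$ is the entropy produced by dephasing. For unital noise $\Sigma\le n\ln2$, so all layers draw on one fixed *gradient budget*. Theorem 2 shows that the bound is attained, logarithm included.

Two earlier works are closest to ours. Ben-Or, Gottesman and Hassidim [8] extended the entropy argument of Ref. [9] to dephasing. They showed that $n$ qubits without reset can compute for $n^b$ steps for any $b<1$, when the noise is weak, but cannot store a qubit for more than $O(n^3)$ steps. Zhou [10] showed that, with unital controls and a bounded ancilla, the Fisher information of a dephasing qubit grows at most linearly in the number of channel uses. Our results concern the sharp dependence on $n$. The argument of Ref. [8] finds a step at which almost no entropy is produced. Such a step need not exist within $n$ layers, so a different mechanism is required to reach $n/\log n$.

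We first set up the framework and state the general results. We then apply them to the Quantum Alternating Operator Ansatz (QAOA) and to quantum memories. Complete proofs are in the Supplementary Information.

## II. Results

### A. General framework

We use the ansatz of Ref. [2], with layers

$$U_l(\boldsymbol\theta_l)=\prod_m e^{-i\theta_{lm}H_{lm}}W_{lm},\qquad l=1,\dots,L .$$

The $W_{lm}$ are arbitrary fixed unitaries and the $H_{lm}$ are Hermitian. Let $\mathcal U_l$ be the channel of $U_l$. For an input state $\rho$ and an observable $O$, the noisy cost is

$$\widetilde C=\mathrm{Tr}\big[O\,(\mathcal N_L\circ\mathcal U_L\circ\cdots\circ\mathcal N_1\circ\mathcal U_1\circ\mathcal N_0)(\rho)\big].\tag{1}$$

We normalize $\|O\|\le1$ and $\|H_{lm}\|\le1$ in operator norm, and write $\partial_{lm}=\partial/\partial\theta_{lm}$.

Our only assumption on the noise is that it contains local dephasing:

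$$\mathcal N_l=\mathcal M_l\circ\mathcal Z_\lambda,\qquad \mathcal Z_\lambda(|x\rangle\langle y|)=\lambda^{|x\oplus y|}\,|x\rangle\langle y| .\tag{2}$$

Here $x,y\in\{0,1\}^n$, $|\cdot|$ is the Hamming weight, and $0<\lambda<1$. We call $r=1-\lambda$ the dephasing rate. The $\mathcal M_l$ are arbitrary parameter-independent channels, and *pure dephasing* means that they are all the identity. The Methods explain how biased Pauli noise fits this form.

Let $S$ be the von Neumann entropy in nats. The *entropy production* $\Sigma$ is the sum of the increases of $S$ across the $L+1$ applications of $\mathcal Z_\lambda$, at the given parameter values. Unital channels do not decrease $S$, so

$$\Sigma\le n\ln2\qquad\text{if every }\mathcal M_l\text{ is unital.}\tag{3}$$

We study the quantity

$$\mathcal G=\sum_{l=1}^L\max_m|\partial_{lm}\widetilde C|^2 .$$

Layer $l$ is *$\delta$-trainable* at a given point if $\max_m|\partial_{lm}\widetilde C|\ge\delta$. At most $\mathcal G/\delta^2$ layers are $\delta$-trainable. Without noise, $\mathcal G$ can be as large as $4L$.

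### B. General analytical results

A derivative vanishes if the state commutes with the observable evolved backward to the same time. We therefore begin by bounding their noncommutativity.

Write $\mathcal Z_\lambda=\mathcal Z_{\sqrt\lambda}\circ\mathcal Z_{\sqrt\lambda}$. For $1\le l\le L$, let *cut $l$* be the moment between these two factors inside $\mathcal N_{l-1}$. Let cut $L+1$ be the end of the circuit. Denote by $\rho_l$ the state at cut $l$, and by $A_l$ the observable $O$ evolved back to that cut. Then $\|A_l\|\le1$ and $\widetilde C=\mathrm{Tr}[\rho_lA_l]$. Define the *quantum variance*

$$Q(\rho,A)=\min_{R=R^\dagger}\big\|A\sqrt\rho-\sqrt\rho\,R\big\|_2^2,\qquad Q_l=Q(\rho_l,A_l).\tag{4}$$

This is the purification formula for one quarter of the quantum Fisher information of $\rho$ under rotations generated by $A$ [11, 12].

**Lemma 1 (Total quantum variance).** *For every $0<\lambda<1$ there is a constant $K_0(\lambda)$ such that every circuit of the form (1)–(2) satisfies*

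$$\sum_{l=1}^LQ_l\le\min\Big\{\frac{6(\Sigma+1)}r,\;K_0(\lambda)\,\frac{\Sigma+3}{\ln(\Sigma+3)}\Big\}.$$

Neither $n$ nor $L$ appears in this bound. Our main result follows from it.

**Theorem 1 (Upper bound on the gradient budget).** *For every $0<\lambda<1$ there is a constant $K(\lambda)$ such that every circuit of the form (1)–(2) satisfies, at every point of the landscape,*

$$\mathcal G\le\min\Big\{\frac{28(\Sigma+1)}r,\;K(\lambda)\,\frac{\Sigma+3}{\ln(\Sigma+3)}\Big\}.$$

*In particular, for unital noise and fixed $\lambda$ we have $\mathcal G\in O(n/\log n)$, uniformly in $L$.*

Theorem 1 allows each layer to be any unitary on all $n$ qubits. Gates of bounded size already attain it.

**Theorem 2 (Matching ansatz).** *For every $0<\lambda<1$ there are constants $c>0$, $\kappa$ and $n_0$ with the following property. For all $n\ge n_0$ and all $L$ there is a circuit (1) with pure dephasing and one parameter $\theta_l$ per layer such that, at $\boldsymbol\theta=0$,*

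$$|\partial\widetilde C/\partial\theta_l|\ge1\qquad\text{for all }l\le\min\{L,\,cn/\ln n\}.$$

*The observable is a Pauli string. Each layer consists of disjoint gates on fewer than $2\kappa$ qubits, followed by one single-qubit rotation.*

**Corollary 1 (Number of trainable layers).** *Fix $0<\lambda<1$ and $0<\delta\le1$. Under pure dephasing, the largest possible number of simultaneously $\delta$-trainable layers is*

$$\Theta\big(\min\{L,\;n/\log n\}\big).$$

*The upper bound persists under any additional unital noise.*

For fixed $q<1$ and efficient Pauli decompositions, the NIBP bound limits this number to $O(\log n)$, with a constant that diverges as $q\to1$. Corollary 1 gives the value at $q=1$. Its upper bound holds uniformly as $q\to1$ at fixed $\lambda$.

**Remark 1 (Resets).** Resetting one qubit lowers the entropy by at most $\ln2$. If the $\mathcal M_l$ consist of unital channels and a total of $n_{\rm res}$ resets, then $\Sigma\le(n+n_{\rm res})\ln2$. By Theorem 1, keeping $L$ layers $\delta$-trainable requires $n+n_{\rm res}\in\Omega(L\log L)$, for fixed $\lambda$ and $\delta$.

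The quantity $\mathcal G$ counts one derivative per layer. When noise acts between layers of native gates, we can count them all.

**Proposition 1 (Full gradient).** *Suppose that for each $l$ the qubits can be partitioned into blocks such that every gate of layer $l$ acts within one block, each block carries at most $b$ parameters, and $\mathcal M_{l-1}$ is a tensor product over the blocks. Then*

$$\|\nabla\widetilde C\|_2^2=\sum_{l,m}|\partial_{lm}\widetilde C|^2\le\frac{360\,b\,(\Sigma+1)}r .$$

*Conversely, if $r\le1/2$ and $L\ge1/r$, there is such a circuit with pure dephasing, $b=1$ and $\|\nabla\widetilde C\|_2^2\ge n/(2r)$.*

For unital noise, a circuit of any depth thus has no more squared gradient than $O(1/r)$ noiseless layers can have.

**Remark 2 (Degenerate parameters).** In the setting of Proposition 1, the derivative with respect to a parameter shared by $g$ gates is at most $\sqrt{360\,b\,g\,(\Sigma+1)/r}$. Zhou's single-qubit protocol [10] exhibits this $\sqrt g$ growth.

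### C. Application-specific analytical results

**Corollary 2 (Example: QAOA).** *Consider $p$ rounds of the QAOA on a graph with edge set $E$, with $H_P=\sum_{ij\in E}Z_iZ_j$, $H_M=\sum_iX_i$ and $O=H_P/|E|$. Compile it into layers of disjoint gates, each a fixed gate or one of the rotations $e^{-i\gamma_kZ_iZ_j}$, $e^{-i\beta_kX_i}$, with each rotation used once. If local unital noise of the form (2) acts before and after each layer, then for all $p$ and all angles*

$$\sum_{k=1}^p\Big(\frac{|\partial_{\beta_k}\widetilde C|^2}{n}+\frac{|\partial_{\gamma_k}\widetilde C|^2}{|E|}\Big)\le\frac{360\,(n\ln2+1)}r .$$

The mean squared derivative is therefore $O(1/p)$ on a given graph, even at $q=1$.

A circuit that stores a qubit must keep some state and some observable from commuting at every cut. Lemma 1 then limits its depth.

**Corollary 3 (Example: quantum memory).** *Fix $0<\lambda<1$. Encode a qubit into $n$ qubits by any channel, apply $L$ arbitrary unitary layers with unital noise of the form (2), and decode by any channel. If the entanglement fidelity is at least $\frac12+\delta$, then*

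$$L\in O(\delta^{-3}\,n/\log n).$$

*Under pure dephasing, entanglement fidelity at least $1-2/n$ is achievable with $L\in\Omega(n/\log n)$.*

Fidelity $1/2$ is obtained by measuring the qubit and storing the outcome, so the corollary covers every fixed advantage over classical storage. It replaces the $O(n^3)$ bound of Ref. [8] by the exact order.

With resets, the upper bound holds with $n+n_{\rm res}$ in place of $n$. This complements the bound $n\in\Omega(\log L)$ of Fawzi, Müller-Hermes and Shayeghi [13], in which resets are free. Baumann, Stein and Linnhoff-Popien [14] study memory time with fresh qubits when the noise has a depolarizing component, which we do not require.

## III. Discussion

Dephasing leaves classical information intact, and so it need not produce an NIBP. We have shown that it still restricts training at every point of the landscape. The gradient is paid for with entropy, and added depth can only redistribute a fixed budget. The price per layer also grows with the number of trainable layers. To keep $L$ layers trainable, a circuit must spend as much entropy, up to a constant, as it would by running a repetition code of length $\log L$ throughout.

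This obstruction is polynomial rather than exponential. It limits the number of useful layers, and does not by itself imply exponential training time. The set of trainable layers may also change from point to point.

Our constant $K(\lambda)$ is large for weak noise, where the explicit linear bounds are the more practical statements. We have not determined the optimal dependence of Corollary 1 on $\lambda$ or $\delta$. It would also be interesting to treat correlated dephasing, for which decoherence-free subspaces may change the answer.

## IV. Methods

### A. Special cases of our noise model

*1. Pauli noise with $q=1$.* Up to single-qubit unitaries, a non-unitary Pauli channel with $q=1$ is dephasing with $0\le\lambda<1$ [8, Sec. 3]. The unitaries can be absorbed into the circuit. The endpoint $\lambda=0$ has the form (2) because $\mathcal Z_0=\mathcal Z_0\circ\mathcal Z_{1/2}$. Our upper bounds thus cover every non-unitary Pauli channel excluded in Ref. [2].

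*2. Biased Pauli noise.* Let the error probabilities satisfy $p_X=p_Y$ and $p_I>p_Z>0$. Then Eq. (2) holds with $\lambda=(p_I-p_Z)/(p_I+p_Z)$, where $\mathcal M_l$ applies $I,X,Y$ to each qubit with probabilities $p_I+p_Z,\,p_X,\,p_Y$.

### B. Outline of the proof of Lemma 1

The second moment $\mathrm{Tr}[\rho_lA_l^2]$ increases along the circuit, by at most one in total. The quantum variance can grow only by the same increments. Hence its total loss is also at most one.

Purify $\rho_l$ and measure the reference in the computational basis, with outcome $y$. If the first half of the dephasing produced entropy $s$, then the system lies at mean Hamming distance at most $s/r$ from $y$. The environment of the second half detects each deviation from $y$ with probability $r$.

Reconstructing a distribution from such partial observations is known as lossy population recovery, and we borrow its complex-analytic method [15–17]. Within a Hamming ball of radius $O(k)$, the reconstruction costs a factor $e^{O(k)}$. Quantum variance located in the ball is therefore visible to the environment and must be lost. The part outside the ball is $O(s/k)$, up to a summable error. Taking $k$ to be a small multiple of $\log\Sigma$ gives the lemma.

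---

# Supplementary Information

Supplementary Note 1 collects four lemmas. Note 2 proves Lemma 1, and Note 3 deduces Theorem 1. Note 4 proves Theorem 2 and Corollary 1. Note 5 treats the full gradient, and Note 6 treats quantum memories.

## Supplementary Note 1 – Preliminaries

### A. Definitions

**Purification.** To a state $\rho$ we associate the unit vector $\Psi=\sum_{x,y}(\sqrt\rho)_{xy}|x\rangle|y\rangle$ on the system and an $n$-qubit reference. Tensor factors of the identity are omitted. Equation (4) then reads $Q(\rho,A)=\min_R\|(A-R)\Psi\|^2$, where $R$ is Hermitian and acts on the reference.

Let $\Phi=(A-R)\Psi$ for a minimizer $R$. The minimization is an orthogonal projection onto a real subspace, so

$$\|\Phi\|^2=Q(\rho,A),\qquad \mathrm{Re}\langle\Phi,R'\Psi\rangle=0\tag{S1}$$

for every Hermitian $R'$ on the reference.

**Coordinates.** We identify subsets $I\subseteq\{1,\dots,n\}$ with bit strings. For a vector $\xi$ on system and reference, $\xi(y,I)$ is its coefficient on $|y\oplus I\rangle|y\rangle$. The mean Hamming distance between the two registers is

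$$\nu(\rho)=\sum_{y,I}|I|\,|\Psi(y,I)|^2 .$$

**Thinning.** For a function $F(y,I)$ and $0<t\le1$, let

$$(T_tF)(y,J)=t^{|J|}\sum_{I\supseteq J}(1-t)^{|I|-|J|}F(y,I).$$

This Markov kernel keeps each element of $I$ independently with probability $t$. It preserves $\sum_IF(y,I)$ for each $y$ and does not increase $\|F\|_1=\sum_{y,I}|F(y,I)|$. Also $T_tT_{t'}=T_{tt'}$.

### B. Useful lemmas

**Supplementary Lemma 1 (Commutators).** $\|[\rho,A]\|_1\le2\sqrt{Q(\rho,A)}$.

*Proof.* Let $H$ be a Hermitian system operator with $\|H\|\le1$. It commutes with $R$, so

$$|\mathrm{Tr}(H[\rho,A])|=|\langle\Psi,[A-R,H]\Psi\rangle|=2|\mathrm{Im}\langle\Phi,H\Psi\rangle|\le2\|\Phi\| .$$

Since $i[\rho,A]$ is Hermitian, the supremum over $H$ is the trace norm. ∎

**Supplementary Lemma 2 (Quantum variance under a channel).** *Let $V$ be a Stinespring isometry of an $n$-qubit channel $\mathcal E$, and let $B$ be an observable with $\|B\|\le1$. Put $A=V^\dagger BV$ and $\Delta=BV-VA$. Then $V^\dagger\Delta=0$, $\|\Delta\|\le1$, and*

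$$v:=\|\Delta\Psi\|^2=\mathrm{Tr}[\mathcal E(\rho)B^2]-\mathrm{Tr}[\rho A^2],\qquad \zeta:=Q(\rho,A)+v-Q(\mathcal E(\rho),B)\ge0 .$$

*For every Hermitian $h$ acting on the environment and the reference,*

$$|\mathrm{Re}\langle hV\Psi,V\Phi\rangle|\le(\sqrt\zeta+\sqrt v)\,\|hV\Psi\| .\tag{S2}$$

*Proof.* The properties of $\Delta$ and the formula for $v$ follow from $\Delta=(1-VV^\dagger)BV$.

The vector $V\Psi$ purifies $\mathcal E(\rho)$. Hence $V\Psi=W\Psi'$, where $\Psi'$ is the standard purification of $\mathcal E(\rho)$ and $W$ is an isometry on its reference. For any Hermitian $R'$ on the environment and the reference,

$$\|(B-R')V\Psi\|^2\ge\|(B-W^\dagger R'W)\Psi'\|^2\ge Q(\mathcal E(\rho),B).$$

Take $R'=R+th$ with $t$ real. The vector $(B-R)V\Psi=V\Phi+\Delta\Psi$ has squared norm $Q(\rho,A)+v$. Therefore

$$\zeta\ge2t\,\mathrm{Re}\langle hV\Psi,V\Phi+\Delta\Psi\rangle-t^2\|hV\Psi\|^2 .$$

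Setting $t=0$ gives $\zeta\ge0$. Optimizing over $t$ gives $|\mathrm{Re}\langle hV\Psi,V\Phi+\Delta\Psi\rangle|\le\sqrt\zeta\,\|hV\Psi\|$, and (S2) follows. ∎

The next lemma sharpens the qubit-by-qubit entropy estimate of Ref. [8].

**Supplementary Lemma 3 (Entropy bounds Hamming distance).** *If $\rho=\mathcal Z_{\sqrt\lambda}(\tau)$, then $r\,\nu(\rho)\le S(\rho)-S(\tau)$.*

*Proof.* Let $\mathcal Z^{(i)}$ be the factor of $\mathcal Z_{\sqrt\lambda}$ on qubit $i$. It conjugates by a random $P\in\{1,Z_i\}$. For any state $\sigma$, put

$$\chi_i(\sigma)=S(\mathcal Z^{(i)}\sigma)-S(\sigma)=\mathbb E_P\,D(P\sigma P\,\|\,\mathcal Z^{(i)}\sigma),$$

where $D$ is the relative entropy. Every $\mathcal Z^{(j)}$ commutes with conjugation by $Z_i$. Data processing thus gives $\chi_i(\mathcal Z^{(j)}\sigma)\le\chi_i(\sigma)$ for all $j$, including $j=i$. Hence

$$S(\rho)-S(\tau)=\sum_i\chi_i(\mathcal Z^{(i-1)}\cdots\mathcal Z^{(1)}\tau)\ge\sum_i\chi_i(\rho).$$

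Now use the standard bound $D(\sigma\|\sigma')\ge-2\ln\mathrm{Tr}[\sqrt\sigma\sqrt{\sigma'}]$, convexity of $-\ln$, and Cauchy–Schwarz:

$$\chi_i(\rho)\ge-2\ln\mathrm{Tr}\Big[\mathcal Z^{(i)}(\sqrt\rho)\sqrt{\mathcal Z^{(i)}\rho}\Big]\ge-\ln\|\mathcal Z^{(i)}(\sqrt\rho)\|_2^2=-\ln(1-r\nu_i)\ge r\nu_i .$$

Here $\nu_i=\sum_{x,y:\,x_i\ne y_i}|(\sqrt\rho)_{xy}|^2$, and $\sum_i\nu_i=\nu(\rho)$. ∎

**Supplementary Lemma 4 (Inverting a thinning).** *For every $0<r<1$ there is $\omega=\omega(r)\in(0,1)$ such that, for all $n$, all $d\ge0$ and all real $F$,*

$$\sum_y\sum_{|I|\le d}|F(y,I)|\le(4/r)^d\,\|T_rF\|_1^{\omega}\,\|F\|_1^{1-\omega}.$$

*Proof.* The left side is $\varphi(0)$, where

$$\varphi(z)=\sum_y\sum_{|J|\le d}\operatorname{sgn}F(y,J)\sum_{I\supseteq J}z^{|I|-|J|}F(y,I).$$

On the disk $|z|\le1-r/4$,

$$|\varphi(z)|\le\sum_y\sum_{|J|\le d}(4/r)^{|J|}\,(T_{r/4}|F|)(y,J)\le(4/r)^d\|F\|_1 .$$

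On the segment $z=1-t$ with $r/2\le t\le r$, the identity $T_t=T_{t/r}T_r$ gives

$$|\varphi(z)|\le t^{-d}\|T_tF\|_1\le(4/r)^d\|T_rF\|_1 .$$

The segment lies in the open disk and does not contain $0$. Let $\omega\in(0,1)$ be its harmonic measure, seen from $0$, in the disk with the segment removed. This number depends only on $r$. The two-constants theorem [18] states that if $|\varphi|\le M_1$ on the disk and $|\varphi|\le M_0\le M_1$ on the segment, then $|\varphi(0)|\le M_0^\omega M_1^{1-\omega}$. This is the claim. ∎

## Supplementary Note 2 – Proof of Lemma 1

Fix $1\le l\le L$, and write $\rho=\rho_l$, $A=A_l$, $B=A_{l+1}$ and $Q=Q_l$. We restore the index $l$ when summing over cuts. Let $s$ be the entropy produced by the factor $\mathcal Z_{\sqrt\lambda}$ just before cut $l$. Supplementary Lemma 3 gives $\nu:=\nu(\rho)\le s/r$.

**Step 1: a measurement on the environment.** The channel from cut $l$ to cut $l+1$ begins with $\mathcal Z_{\sqrt\lambda}$. Dilate this factor by

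$$|x\rangle\mapsto|x\rangle|\mathrm e_{x_1}\rangle\cdots|\mathrm e_{x_n}\rangle,$$

where $\mathrm e_0,\mathrm e_1\in\mathbb C^2$ are unit vectors with $\langle\mathrm e_0|\mathrm e_1\rangle=\sqrt\lambda$. Follow it by any dilation of the remaining operations, and call the resulting isometry $V$.

Define $\Delta,v,\zeta$ as in Supplementary Lemma 2, and put

$$\varepsilon=\frac{6(s+v)}r,\qquad\Lambda=\frac{6(\Sigma+1)}r .$$

Each of $s,v,\nu$ is at most $\varepsilon/6$. Telescoping, together with $Q_1\le\mathrm{Tr}[\rho_1A_1^2]$, gives

$$\sum_lv_l\le1,\qquad\sum_l\zeta_l\le Q_1+\sum_lv_l\le1,\qquad\sum_l\varepsilon_l\le\Lambda .\tag{S3}$$

Measure the reference in the computational basis, with outcome $y$. Then test whether each environment qubit $i$ is in the state $\mathrm e_{y_i}$, and let $J$ be the set of failed tests. Denote the projectors of this measurement by $\Pi_{y,J}$.

For system label $x$, test $i$ never fails if $x_i=y_i$, and otherwise fails with probability $1-\lambda=r$. Hence, for all vectors $\xi,\xi'$ on system and reference,

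$$\langle V\xi,\Pi_{y,J}V\xi'\rangle=T_r(\bar\xi\xi')(y,J),\tag{S4}$$

where $\bar\xi\xi'$ is the pointwise product. For an integer $k\ge1$, let $\Pi_{\ge k}$ be the sum of the $\Pi_{y,J}$ with $|J|\ge k$. Markov's inequality gives

$$\|\Pi_{\ge k}V\Psi\|^2\le r\nu/k\le s/k .\tag{S5}$$

**Step 2: the linear bound.** Let $\alpha=\sum_y\langle y|A|y\rangle\,|y\rangle\langle y|$ act on the reference. Define

$$u=(A-\alpha)\Psi,\qquad u'=(A-\alpha)u,\qquad\widehat B=B-\alpha .$$

Then $\|u'\|\le2\|u\|$. The Hermitian operator $\widehat B$ has norm at most $2$ and commutes with every $\Pi_{y,J}$. Moreover,

$$Vu=\widehat BV\Psi-\Delta\Psi,\qquad Vu'=\widehat BVu-\Delta u .\tag{S6}$$

Combining (S5) and (S6),

$$\|\Pi_{\ge k}Vu\|\le2\sqrt{s/k}+\sqrt v .\tag{S7}$$

Let $P_0$ project onto the coordinates with $I=\emptyset$. By (S4) and (S7),

$$r\,\|(1-P_0)u\|^2\le\|\Pi_{\ge1}Vu\|^2\le5(s+v).$$

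We have $P_0(A-\alpha)P_0=0$, and $\alpha$ commutes with $P_0$. Thus $P_0u=P_0A(1-P_0)\Psi$, and $\|P_0u\|^2\le\nu\le s/r$. Taking $R=\alpha$ in the definition of $Q$, we obtain

$$Q\le\|u\|^2\le\varepsilon .\tag{S8}$$

With (S3), this proves the first bound of Lemma 1.

**Step 3: a fourth-moment estimate.** We also need to control $\tilde v=\|\Delta A\Psi\|^2$. Since $B^2V\Psi=BVA\Psi+B\Delta\Psi$,

$$\|B^2V\Psi\|^2\ge\|BVA\Psi\|^2+2\,\mathrm{Re}\langle B^2VA\Psi,\Delta\Psi\rangle .$$

Here $\|BVA\Psi\|^2=\|A^2\Psi\|^2+\tilde v$, and

$$B^2VA\Psi=VA^3\Psi+\Delta A^2\Psi+B\Delta A\Psi .$$

The first term on the right is orthogonal to $\Delta\Psi$. For the other two, write $A\Psi=\alpha\Psi+u$ and $A^2\Psi=\alpha^2\Psi+(A+\alpha)u$. Since $\alpha$ commutes with $\Delta$, we get $\|\Delta A^j\Psi\|\le\sqrt v+j\sqrt\varepsilon$ for $j=1,2$. These two norms sum to at most $4\sqrt\varepsilon$. Therefore

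$$\tilde v_l\le\mathrm{Tr}[\rho_{l+1}A_{l+1}^4]-\mathrm{Tr}[\rho_lA_l^4]+8\sqrt{v_l\varepsilon_l}.$$

Put $w=\zeta+v+\tilde v$. Telescoping, Cauchy–Schwarz, (S3) and $\Lambda\ge6$ give

$$\sum_lw_l\le3+8\sqrt\Lambda\le10\sqrt\Lambda .\tag{S9}$$

**Step 4: three functions that are small inside a ball.** Define real functions of $(y,I)$ by

$$F_1=\mathrm{Re}(\bar\Psi\Phi),\qquad F_2=\mathrm{Im}(\bar\Psi u),\qquad F_3=|u|^2-\mathrm{Re}(\bar\Psi u').$$

For each $y$, each of them sums to zero over $I$. For $F_1$ this is (S1) with $R'=|y\rangle\langle y|$. For $F_2$ and $F_3$ it holds because $A-\alpha$ is Hermitian and commutes with $|y\rangle\langle y|$ on the reference.

Consequently $\|F_j\|_1$ is at most twice the contribution of the nonempty sets, and the same is true of $\|T_rF_j\|_1$. Cauchy–Schwarz, (S8) and $\|(1-P_0)\Psi\|^2\le\varepsilon$ give

$$\|F_j\|_1\le6\varepsilon,\qquad j=1,2,3 .$$

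To bound $T_rF_j$, let $h=\sum h(y,J)\Pi_{y,J}$, with real coefficients satisfying $|h(y,J)|\le1$ and $h(y,\emptyset)=0$. By (S5), $\|hV\Psi\|\le\sqrt\varepsilon$. We evaluate $\sum_{y,J}h\,T_rF_j$ using (S4).

For $j=1$, (S2) gives

$$\sum h\,T_rF_1=\mathrm{Re}\langle hV\Psi,V\Phi\rangle\le\sqrt\varepsilon\,(\sqrt\zeta+\sqrt v).$$

For $j=2$, (S6) and the Hermiticity of $h\widehat B$ give

$$\sum h\,T_rF_2=\mathrm{Im}\langle hV\Psi,Vu\rangle=-\mathrm{Im}\langle hV\Psi,\Delta\Psi\rangle\le\sqrt{\varepsilon v}.$$

For $j=3$, substituting (S6) produces two terms $\langle V\Psi,h\widehat BVu\rangle$ whose real parts cancel. Using $\|\Delta u\|\le\sqrt{\tilde v}+\sqrt v$,

$$\begin{aligned}\sum h\,T_rF_3&=\langle Vu,hVu\rangle-\mathrm{Re}\langle V\Psi,hVu'\rangle\\&=\mathrm{Re}\langle hV\Psi,\Delta u\rangle-\mathrm{Re}\langle\Delta\Psi,hVu\rangle\le\sqrt\varepsilon\,(\sqrt{\tilde v}+2\sqrt v).\end{aligned}$$

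Maximizing over $h$ gives $\|T_rF_j\|_1\le6\sqrt{\varepsilon w}$ in all three cases.

Fix an integer $k\ge1$ and set $d=2k/r$. Supplementary Lemma 4 now yields

$$\sum_y\sum_{|I|\le d}|F_j(y,I)|\le\eta:=6\,(4/r)^{d}\,\varepsilon^{1-\omega/2}w^{\omega/2}.\tag{S10}$$

**Step 5: the quantum variance at one cut.** Call $(y,I)$ *regular* if $|I|\le d$ and $|u|<\sqrt k\,|\Psi|$ there. Let $f=\mathrm{Re}(u/\Psi)$ at regular points and $f=0$ elsewhere. We bound $\|u-f\Psi\|^2$ in three parts.

(i) At regular points, $|u-f\Psi|^2=|\mathrm{Im}(u/\Psi)|\,|F_2|\le\sqrt k\,|F_2|$. These points contribute at most $\sqrt k\,\eta$.

(ii) At the other points with $|I|\le d$, we have $|\Psi|\le|u|/\sqrt k$. Hence

$$|u|^2\le|F_3|+\frac{|u||u'|}{\sqrt k}\le|F_3|+\frac{|u|^2}2+\frac{|u'|^2}{2k}.$$

These points contribute at most $2\eta+4\varepsilon/k$.

(iii) If $|I|>d$, the size of the thinned set is binomial with mean $\mu>2k$. By Chebyshev's inequality, it is at most $k-1$ with probability at most $\mu/(\mu/2+1)^2\le1/2$. By (S4) and (S7), these points contribute at most

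$$2\|\Pi_{\ge k}Vu\|^2\le16s/k+4v\le3\varepsilon/k+4v .$$

Next, $u-\Phi=(R-\alpha)\Psi$, so (S1) and (S10) give

$$Q=\mathrm{Re}\langle\Phi,u\rangle=\sum fF_1+\mathrm{Re}\langle\Phi,u-f\Psi\rangle\le\sqrt k\,\eta+\tfrac12Q+\tfrac12\|u-f\Psi\|^2 .$$

Inserting (i)–(iii), we conclude that

$$Q\le\frac{7\varepsilon}k+4v+30\sqrt k\,(4/r)^{2k/r}\,\varepsilon^{1-\omega/2}w^{\omega/2}.\tag{S11}$$

**Step 6: summing over cuts.** Hölder's inequality, (S3) and (S9) give

$$\sum_l\varepsilon_l^{1-\omega/2}w_l^{\omega/2}\le\Lambda^{1-\omega/2}(10\sqrt\Lambda)^{\omega/2}\le4\Lambda^{1-\omega/4}.$$

Summing (S11), we find for every integer $k\ge1$

$$\sum_lQ_l\le\frac{7\Lambda}k+4+120\sqrt k\,(4/r)^{2k/r}\Lambda^{1-\omega/4}.$$

Choose

$$k=\Big\lceil\frac{\omega r\ln\Lambda}{16\ln(4/r)}\Big\rceil,\qquad\text{so that}\qquad(4/r)^{2k/r}\le(4/r)^{2/r}\Lambda^{\omega/8}.$$

The first term is then $O(\Lambda/\ln\Lambda)$ and the last is $O(\Lambda^{1-\omega/8}\sqrt{\ln\Lambda})$, with constants depending only on $r$. Since $\Sigma+3\le\Lambda\le6(\Sigma+3)/r$, the second bound of Lemma 1 follows. ∎

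## Supplementary Note 3 – Proof of Theorem 1

The gate $e^{-i\theta_{lm}H_{lm}}$ lies between cuts $l$ and $l+1$. Let $\rho'$ and $A'$ be the state and the backward-evolved observable just after it. Then

$$\partial_{lm}\widetilde C=-i\,\mathrm{Tr}\big(H_{lm}[\rho',A']\big).$$

Apply Supplementary Lemma 2 from cut $l$ to the gate, and again from the gate to cut $l+1$. This gives

$$Q(\rho',A')\le Q_l+\mathrm{Tr}[\rho'A'^2]-\mathrm{Tr}[\rho_lA_l^2]\le Q_l+v_l .$$

By Supplementary Lemma 1, $|\partial_{lm}\widetilde C|^2\le4(Q_l+v_l)$ for every $m$. Thus $\mathcal G\le4\sum_lQ_l+4$. Lemma 1 and Eq. (3) complete the proof. ∎

## Supplementary Note 4 – Proof of Theorem 2 and Corollary 1

The construction combines three known ideas. An $X$ rotation acts as a logical rotation of the phase-flip code [19]. Ancillas stored in $|0\rangle$ are immune to dephasing [8]. Majority votes in random groups restore a repetition code [20].

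**The circuit.** Put $a=\lambda/16$, and choose an odd $\kappa\ge3$ with $e^{-50a^2\kappa}\le a$. Let $N$ be the least multiple of $\kappa$ such that

$$2e^{-a^2N/(8\kappa^2)}\le n^{-2}.$$

Then $N\in O(\log n)$. We use $N$ data qubits. The other qubits are ancillas, initially in $|0\rangle$. Set $L_0=\min\{L,\lfloor n/N\rfloor-1\}$.

For $x\in\{0,1\}^N$, let $|x\rangle_X$ be the product state with $X_j=(-1)^{x_j}$, and let $\bar x$ be the complement of $x$. The data start in $(|0^N\rangle_X+i|1^N\rangle_X)/\sqrt2$. The observable is $O=Z^{\otimes N}$ on the data.

In layer $l\le L_0$, partition the data into groups of size $\kappa$. On each group and $\kappa-1$ unused ancillas, apply a unitary that extends the isometry

$$|z\rangle_X|0^{\kappa-1}\rangle\mapsto|\mathrm{maj}(z),\dots,\mathrm{maj}(z)\rangle_X\;|z_1\oplus z_2,\dots,z_{\kappa-1}\oplus z_\kappa\rangle .$$

Then apply $e^{-i\theta_lX_{j_l}}$ to a data qubit $j_l$. Each layer uses fewer than $N$ ancillas, so the supply suffices. Layers after $L_0$ contain only a rotation, whose angle we hold at zero. The partitions and the $j_l$ are chosen below.

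**The cost.** Dephasing applies $Z$ to each qubit independently with probability $r/2$. Condition on these errors. The ancillas always remain in a computational basis state, and the data remain in a superposition of some pair $|x\rangle_X,|\bar x\rangle_X$.

Track the string $x$ that starts at $0^N$. Errors flip its bits, and the fixed gates replace each group by its majority. Neither operation changes the relative amplitude of the pair. Let $x^{(l)}$ be the string after layer $l$. The rotation in that layer shifts the relative phase by $2\theta_l\xi_l$, where $\xi_l=(-1)^{x^{(l)}_{j_l}}$. Since $O$ exchanges $|x\rangle_X$ and $|\bar x\rangle_X$,

$$\widetilde C=-\mathbb E\sin\Big(2\sum_{l\le L_0}\xi_l\theta_l\Big),\qquad\frac{\partial\widetilde C}{\partial\theta_l}\Big|_{\boldsymbol\theta=0}=-2\,\mathbb E\,\xi_l .\tag{S12}$$

**The errors stay sparse.** Choose the partitions from independent uniform permutations of the data. Suppose that $|x^{(l-1)}|\le2aN$, which holds for $x^{(0)}=0^N$. By Hoeffding's inequality, the weight after the next noise layer is at most

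$$(r/2+3a)N=(1/2-5a)N,$$

except with probability $e^{-2a^2N}$.

Given this, each group has majority $1$ with probability at most $e^{-50a^2\kappa}\le a$, by Hoeffding's inequality for sampling without replacement. The conditional mean of $|x^{(l)}|$ is thus at most $aN$. A transposition in the permutation changes $|x^{(l)}|$ by at most $2\kappa$. Azuma's inequality, for the martingale that reveals the permutation one entry at a time, gives $|x^{(l)}|\le2aN$ except with probability $e^{-a^2N/(8\kappa^2)}$.

Each layer therefore fails with probability at most $n^{-2}$. With probability at least $1-1/n$, we have $|x^{(l)}|\le2aN$ for all $l\le L_0$. By averaging, we can fix partitions for which this remains true over the noise alone.

For $n\ge8$ it follows that $\mathbb E|x^{(l)}|/N\le2a+1/n\le1/4$. Hence some $j_l$ satisfies $\Pr[x^{(l)}_{j_l}=1]\le1/4$. The process $x^{(l)}$ does not depend on the choice of the $j_l$, so (S12) gives $|\partial\widetilde C/\partial\theta_l|\ge1$ for all $l\le L_0$ at once. This proves Theorem 2.

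Corollary 1 follows, since the number of $\delta$-trainable layers is at most $\min\{L,\mathcal G/\delta^2\}$. ∎

## Supplementary Note 5 – Proof of Proposition 1, Remark 2 and Corollary 2

**Upper bound.** Fix $l$ and keep the notation of Note 2. Let $V'=\bigotimes_jV_j$ dilate $\mathcal M_{l-1}\circ\mathcal Z_{\sqrt\lambda}$ block by block. Put $\xi=V'\Psi$, and let $B'$ be the observable evolved back to the start of layer $l$.

In each block $j$ that carries a parameter, select one whose derivative $g_j$ has the largest magnitude. Conjugate its generator back to the start of the layer. The result $H_j$ acts within the block, has norm at most one, and satisfies $g_j=-i\langle\xi,[B',H_j]\xi\rangle$.

Let $y_j$ be the restriction of $y$ to block $j$. With $|y\rangle\langle y|$ acting on the reference, define

$$\pi_j=\sum_yV_j|y_j\rangle\langle y_j|V_j^\dagger\otimes|y\rangle\langle y|,\qquad\widehat H_j=H_j-\sum_y\langle y_j|V_j^\dagger H_jV_j|y_j\rangle\,|y\rangle\langle y| .$$

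Then $\pi_j\widehat H_j\pi_j=0$ and $\|\widehat H_j\|\le2$. The sum $\sum_j\|(1-\pi_j)\xi\|^2$ is the mean number of these blocks in which system and reference differ, so it is at most $\nu$.

Let $(c_j)$ be a real unit vector and $\widehat H=\sum_jc_j\widehat H_j$. Put $a_j=\pi_jH_j(1-\pi_j)$ and $a=\sum_jc_ja_j$, so that

$$\widehat H=a^\dagger+\sum_jc_j\widehat H_j(1-\pi_j).$$

By Cauchy–Schwarz, the second term applied to $\xi$ has norm at most $2\sqrt\nu$, and $\|a\xi\|\le\sqrt\nu$. Operators belonging to different blocks commute, so

$$\|a^\dagger\xi\|^2=\|a\xi\|^2+\sum_jc_j^2\langle\xi,[a_j,a_j^\dagger]\xi\rangle\le\nu+1 .$$

Thus $\|\widehat H\xi\|\le3\sqrt{1+\nu}$.

By Supplementary Lemma 2 and (S8), $\|(B'-\alpha)\xi\|^2\le\|u\|^2+v\le\varepsilon+v$. This squared norm is also at most $4$. Subtracting operators that are diagonal on the reference does not change the commutator, so

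$$\sum_jc_jg_j=-i\langle\xi,[B'-\alpha,\widehat H]\xi\rangle\le2\,\|(B'-\alpha)\xi\|\,\|\widehat H\xi\| .$$

Maximizing over $(c_j)$,

$$\sum_jg_j^2\le36(1+\nu)\min\{\varepsilon+v,4\}\le36(\varepsilon+v+4\nu)\le60\,\varepsilon .$$

Multiplying by $b$ and summing over $l$ with (S3) gives the upper bound.

**Lower bound.** Take the input $(|0^n\rangle_X+i|1^n\rangle_X)/\sqrt2$, the observable $Z^{\otimes n}$, and the layers $U_l=\bigotimes_je^{-i\theta_{lj}X_j}$. The calculation leading to (S12) gives $|\partial_{lj}\widetilde C|=2\lambda^l$ at $\boldsymbol\theta=0$. For $r\le1/2$ and $L\ge1/r$,

$$\|\nabla\widetilde C\|_2^2=\frac{4\lambda^2(1-\lambda^{2L})}{1+\lambda}\,\frac nr\ge\frac23(1-e^{-2})\frac nr\ge\frac n{2r}.$$

**Shared parameters.** The derivative with respect to a parameter shared by $g$ gates is the sum of the $g$ individual derivatives. Its square is at most $g$ times the sum of their squares. This gives Remark 2. Applying the same inequality to each $\beta_k$ and $\gamma_k$, with $b=1$ and Eq. (3), gives Corollary 2. ∎

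## Supplementary Note 6 – Proof of Corollary 3

**Upper bound.** Fix a cut $l$. Let $\mathcal C$ be the channel from the input qubit to the cut, and $\mathcal D$ the channel from the cut to the output qubit. For the Pauli matrices $\sigma_0=1,\sigma_1,\sigma_2,\sigma_3$, put $\tau_j=\mathcal C(\sigma_j)$ and $B_j=\mathcal D^\dagger(\sigma_j)$. The entanglement fidelity is

$$F_e=\frac14+\frac18\sum_{j=1}^3\mathrm{Tr}[\tau_jB_j].$$

On the space qubit $\otimes$ system $\otimes$ qubit, define

$$\Omega=\frac14\sum_{j=0}^3\sigma_j^T\otimes\tau_j\otimes1,\qquad\Gamma=\frac14\sum_{k=0}^31\otimes B_k\otimes\sigma_k^T .$$

These are images of Bell projectors under $\mathcal C$ and $\mathcal D^\dagger$, so $\Omega\ge0$ and $0\le\Gamma\le1$. Let $P=\frac14\big(1-\sum_{j=1}^3\sigma_j^T\otimes1\otimes\sigma_j^T\big)$ be the singlet projector on the two outer qubits. Direct calculation gives

$$\mathrm{Tr}[P\Omega]=\tfrac12,\qquad\mathrm{Tr}[P\Omega\Gamma]=-\tfrac12\big(F_e-\tfrac12\big)\le-\tfrac\delta2 .$$

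Let $G=(\Gamma+\delta/2)^{1/2}$. Since $\delta\le1/2$, we have $\|G\|\le\sqrt2$. From $[\Gamma,\Omega]=G[G,\Omega]+[G,\Omega]G$ we obtain

$$[G,\Omega]=\int_0^\infty e^{-tG}[\Gamma,\Omega]e^{-tG}\,dt,\qquad\|[G,\Omega]\|_1\le\frac{\|[\Gamma,\Omega]\|_1}{\sqrt{2\delta}} .$$

Therefore

$$0\le\mathrm{Tr}[PG\Omega G]=\mathrm{Tr}[P\Omega G^2]+\mathrm{Tr}\big(P[G,\Omega]G\big)\le-\frac\delta4+\frac{\|[\Gamma,\Omega]\|_1}{\sqrt\delta}.$$

Expanding the commutator gives

$$\frac{\delta^{3/2}}4\le\|[\Gamma,\Omega]\|_1\le\frac14\sum_{j=0}^3\sum_{k=1}^3\|[\tau_j,B_k]\|_1 .$$

Each $\tau_j$ is a sum or a difference of the images of two Pauli eigenstates. The double sum is thus bounded by $24$ terms $\|[\rho_l,A_l]\|_1$. Each term belongs to a run of the circuit with an encoded Pauli eigenstate as input and a decoded Pauli operator as observable. The list of runs does not depend on $l$.

By Supplementary Lemma 1 and Cauchy–Schwarz, the $24$ values of $Q_l$ sum to at least $\delta^3/96$. Sum over $l$ and apply Lemma 1 and Eq. (3) to each run:

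$$\frac{L\delta^3}{96}\le24\,K_0(\lambda)\,\frac{n\ln2+3}{\ln(n\ln2+3)} .$$

With resets, Remark 1 replaces $n$ by $n+n_{\rm res}$.

**Lower bound.** Use the circuit of Note 4 with $\boldsymbol\theta=0$ and $L=\lfloor n/N\rfloor-1$. Encode $|0\rangle,|1\rangle$ as $|0^N\rangle_X,|1^N\rangle_X$. After the final noise layer, the tracked string has weight less than $N/2$, except with probability at most $1/n+n^{-2}$. Syndrome decoding of the repetition code then returns the input exactly. Hence $F_e\ge1-2/n$. ∎
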